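# Multi-label Multiple Kernel Learning with a Nearly Optimal Number of Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semi-infinite linear program (SILP) of Ji, Sun, Jin and Ye, which learns a combination of $p$ unit-trace kernels for $k$ labels with regularization parameter $\lambda$. Their solver uses $pk$ matrix-vector products per iteration and has error $O(1/N)$ after $N$ iterations. Let $\ell=\log(e/\epsilon)$. We show that relative duality gap $\epsilon$ can be reached with
$$\tilde O\big(pk\ell+(pk\ell)^{2/3}\lambda^{-1/3}\big)$$
products with the individual feature matrices. If only the kernel matrices can be applied, the bound has one more term, which is dominated whenever $p\le(k\ell)^2$. We also prove a lower bound for all adaptive randomized algorithms. For polynomially small $\epsilon$, it matches the displayed bound in all four parameters $p,k,\lambda,\ell$, up to logarithms of these parameters.

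## 1 Introduction

Multiple kernel learning (MKL) selects a kernel from the convex hull of given candidates. Ji, Sun, Jin and Ye [1], building on [2], formulate it for multi-label embedding as an SILP. They smooth this program and obtain the convergence rate $O(1/N)$. Each iteration multiplies $p$ kernel matrices by $k$ vectors. It is therefore natural to ask how many such products the problem requires.

Better rates follow from general theory. The objective is a maximum of smooth, strongly convex functions, so Nesterov's minimax scheme [3, Section 2.3] applies and uses $\tilde O(pk\ell\lambda^{-1/2})$ products. If a Nyström approximation [4, 5] of each kernel is first moved into the subproblems of that scheme, the count drops to $\tilde O(pk\ell+p(k\ell)^{2/3}\lambda^{-1/3})$. This combination is the strongest high-accuracy bound that we can derive from earlier methods, and we take it as the benchmark. It still applies every kernel in every iteration. Ball acceleration [6, 7] avoids doing so, but its cost is polynomial in $1/\epsilon$. The same is true of the recent method of [8], whose unit of cost is a full linear system solve.

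In this paper, we improve the second term of the benchmark by a factor $p^{1/3}$ and show that no further polynomial improvement is possible. The algorithm linearizes the unknown part of each kernel at a separate point and smooths the resulting model with a logarithmic barrier. The barrier tells us how much linearization error each kernel can tolerate, and random sketches find the kernels that exceed their tolerance. The lower bound tracks the determinant of a residual under queries to a random unitary matrix.

Several ingredients are borrowed. For *fixed* weights, our update is the one of dual coordinate ascent [9], and its acceleration by proximal steps follows [10, 11]. Low-rank preconditioning was combined with incremental methods for ridge regression in [12]. Gaussian sampling through matrix polynomials is standard [13]. Verifying the output of a sketch in order to avoid adaptivity appears in [14]. Conditioning an invariant random matrix on past queries is a known route to lower bounds [15], and [16, 17] give recent lower bounds for a single linear system. Our contributions are an algorithm that attains the incremental rate while the weights are being learned, and a matching lower bound under the trace constraint.

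## 2 Multi-label Kernel Learning by Queries

### 2.1 The Semi-infinite Linear Program

Let $K_1,\dots,K_p\in\mathbb R^{n\times n}$ be positive semidefinite with unit trace. Let $0\ne H\in\mathbb R^{n\times k}$ encode the labels, and let $0<\lambda\le1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|Z\|_B^2=\langle Z,BZ\rangle$. Define
$$S_j(Z)=\tfrac14\|Z\|^2+\tfrac1{4\lambda}\|Z\|_{K_j}^2-\langle Z,H\rangle .$$
The vector $\theta$ always lies in the probability simplex. A subscript $\theta$ denotes a weighted sum, as in $S_\theta=\sum_j\theta_jS_j$.

The embedding problem of [1] maximizes $\operatorname{tr}(B^TK_\theta HH^TK_\theta B)$ subject to $B^T(K_\theta^2+\lambda K_\theta)B=I$. By Theorem 2.1 of [1], its optimal weights solve
$$\max_{\theta,\gamma}\ \gamma\quad\text{subject to}\quad S_\theta(Z)\ge\gamma\ \text{ for all }Z\in\mathbb R^{n\times k}.\tag{1}$$

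Put $f=\max_jS_j$ and $F(\theta)=\min_ZS_\theta(Z)$. Let $Z^*$ minimize $f$ and let $Z(\theta)$ minimize $S_\theta$. By the minimax theorem, the value of (1) is $f^*=\min f=\max F$. The quadratic part of each $S_j$ lies between $\|Z\|^2/4$ and $\|Z\|^2/(2\lambda)$, so
$$\lambda\|H\|^2/2\le-f^*\le\|H\|^2.\tag{2}$$
Strong convexity gives
$$\|Z-Z^*\|^2\le4(f(Z)-f^*),\qquad\|Z(\theta)-Z^*\|^2\le4(f^*-F(\theta)).\tag{3}$$

We call $(\theta,Z)$ an *$\epsilon$-solution* if $f(Z)-F(\theta)\le\epsilon|f^*|$. In that case $\theta$ solves (1) to relative error $\epsilon$, and the single constraint indexed by $Z$ certifies this.

### 2.2 The Query Complexity

A *kernel query* returns $K_jv$ for one index $j$ and one vector $v$. If the kernels are given as $K_j=\Phi_j^T\Phi_j$, a *feature query* returns $\Phi_jv$ or $\Phi_j^Tv$. Two feature queries simulate a kernel query.

The data $H$ and $\lambda$ are known. As usual in query complexity, arithmetic is exact and only queries are counted. In particular, auxiliary convex programs with known coefficients are taken to be solved exactly.

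Let $0<\epsilon<1$, $\ell=\log(e/\epsilon)$ and $\Lambda=2pk/\lambda$. The notation $\tilde O$ hides a fixed power of $\log(\Lambda\ell)$. It hides no dependence on $n$.

**Theorem 2.1.** *There is a randomized algorithm that finds an $\epsilon$-solution with probability at least $2/3$ using*
$$\tilde O\big(pk\ell+(pk\ell)^{2/3}\lambda^{-1/3}\big)\tag{4}$$
*feature queries. With kernel queries alone, the same guarantee holds with*
$$\tilde O\big(pk\ell+(pk\ell)^{2/3}\lambda^{-1/3}+p(k\ell)^{2/5}\lambda^{-1/5}\big)\tag{5}$$
*queries.*

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that the following holds for all $p,k\ge1$, $0<\lambda\le1$ and $\epsilon\le\Lambda^{-C}$. Suppose that on every instance a randomized algorithm outputs $Z$ with $f(Z)-f^*\le\epsilon|f^*|$ with probability at least $2/3$. Then its worst-case number of feature or kernel queries is at least*
$$c\left(\frac{pk\ell}{\log(2+\lambda pk\ell)}+(pk\ell)^{2/3}\lambda^{-1/3}\right).$$

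Thus (4) is tight up to the hidden logarithms. Call the three terms of (5) $T_1,T_2,T_3$. Then
$$T_3=\Big(\frac{p}{(k\ell)^2}\Big)^{1/5}T_1^{2/5}T_2^{3/5},\qquad T_3=\Big(\frac{p}{(k^2\ell^2/\lambda)^{2/5}}\Big)^{1/3}T_2 .$$
Hence (5) is also tight if $p\le(k\ell)^2$ or $p\le(k^2\ell^2/\lambda)^{2/5}$. The first condition covers the application in [1], where $p=23$ and $k\ge20$.

In the tight cases, a budget equal to $N$ iterations of [1] buys $\min\{N,\,N^{3/2}\sqrt{\lambda pk}\}$ digits of accuracy, up to logarithmic factors, and no algorithm obtains more. The guarantee of [1] is $O(\log N)$ digits, and that of [3] is about $N\sqrt\lambda$ digits.

## 3 The Lazy Formulation

In this section, we build a model of the problem that can be improved by querying one kernel at a time. It has two parameters, an integer $r\ge2$ and a real number $\nu\in[1,\sqrt p]$. Set
$$L=\frac{100}{\lambda r},\qquad\rho=1+\frac L{\nu^2},\qquad\kappa=1+\nu^2\le2p.$$
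We first learn the dominant part of each kernel.

**Lemma 3.1.** *With $O(pr\log(2p))$ queries we can find matrices $0\preceq\hat K_j\preceq K_j$ such that, with probability at least $19/20$, the matrices $B_j=\rho I+(K_j-\hat K_j)/(2\lambda)$ all satisfy*
$$\rho I\preceq B_j\preceq\kappa\rho I.\tag{6}$$

*Proof.* For a matrix $\Omega$ with $n$ rows, let $\hat K=K\Omega(\Omega^TK\Omega)^+\Omega^TK$. Then $\hat K=K^{1/2}PK^{1/2}$, where $P$ projects onto the range of $K^{1/2}\Omega$.

Let $\Omega$ be standard Gaussian with $2r\le n$ columns, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. Theorem 10.6 of [4], with target rank and oversampling both equal to $r$, states that
$$\mathbb E\|(I-P)K^{1/2}\|_{\rm op}\le\Big(1+\sqrt{\tfrac r{r-1}}\Big)\lambda_{r+1}^{1/2}+\frac{e\sqrt{2r}}r\Big(\sum_{i>r}\lambda_i\Big)^{1/2}.$$
For unit trace, the right side is at most $7/\sqrt r$. Hence $\|K-\hat K\|_{\rm op}\le196/r$ with probability at least $1/2$. If $2r>n$, then $\hat K=K$ almost surely.

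Adding columns to $\Omega$ can only decrease $K-\hat K$. We concatenate $\lceil\log_2(20p)\rceil$ independent copies and take a union bound over the kernels. This gives $B_j\preceq(\rho+L)I\preceq\kappa\rho I$. □

We assume (6) until the end of Section 4. The next lemma lets us estimate norms in $B_j$ without further queries.

**Lemma 3.2.** *Let $\zeta,\delta\in(0,1]$. For each $j$ we can construct an explicit random function $\mathcal E_j$ such that, for each fixed $W\in\mathbb R^{n\times k}$,*
$$\|W\|_{B_j}^2\le\mathcal E_j(W)\le(1+\zeta)\|W\|_{B_j}^2$$
*with probability at least $1-\delta$. The construction takes $O(\zeta^{-2}\log(2k/\delta))$ feature queries, or $O(\nu\zeta^{-3}\log(2k/\delta))$ kernel queries.*

*Proof.* Let $\xi$ be a small constant multiple of $\zeta$. Suppose we can sample a centered Gaussian vector $y$ whose covariance lies between $(1-\xi)^2B_j$ and $(1+\xi)^2B_j$. Average $\|W^Ty\|^2$ over $O(\xi^{-2}\log(2k/\delta))$ samples and divide by $(1-\xi)^3$. The chi-square tail bound, applied to each column of $W$, shows that this function has the required property. It remains to sample $y$. Let $g,g'$ be independent standard Gaussian vectors.

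With feature queries, note that $\hat K_j=\Phi_j^T\Pi\Phi_j$, where $\Pi$ projects onto the range of the known matrix $\Phi_j\Omega$. So $y=(2\lambda)^{-1/2}\Phi_j^T(I-\Pi)g+\sqrt\rho\,g'$ has covariance $B_j$ and costs one query.

With kernel queries, truncate the Chebyshev series
$$|x|=\frac2\pi-\frac4\pi\sum_{i\ge1}\frac{(-1)^iT_{2i}(x)}{4i^2-1}$$
at $i=d$. This gives a polynomial $P_d$ of degree $d$ with $|P_d(x)-\sqrt x|\le1/d$ on $[0,1]$. For $d=\lceil\sqrt\kappa/\xi\rceil$, the relative error on $[1/\kappa,1]$ is at most $\xi$. By (6) we may take $y=\sqrt{\kappa\rho}\,P_d(B_j/(\kappa\rho))g$, which costs $d$ queries. □

Now fix $Y\in\mathbb R^{n\times k}$ and consider the proximal problem
$$\min_Z\max_jg_j(Z),\qquad g_j(Z)=S_j(Z)+\rho\|Z-Y\|^2.$$
We give each kernel an *anchor* $A_j\in\mathbb R^{n\times k}$ and define
$$e_j(Z)=\tfrac12\|Z-A_j\|_{B_j}^2,\qquad m_j(Z)=g_j(Z)-e_j(Z).$$
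The Hessian of $m_j$ acts on each column as $(\rho+\frac12)I+\hat K_j/(2\lambda)$. Thus $m_j$ is a $\rho$-strongly convex minorant of $g_j$, and it is known explicitly once $B_jA_j$ is known. For $\mu>0$, the lazy formulation is
$$V_\mu(A)=\max_\theta\Big\{\min_Zm_\theta(Z)+\mu\sum_j\log(p\theta_j)\Big\}.\tag{7}$$

The maximizer $\theta$ is unique and positive. Let $Z$ minimize $m_\theta$. The optimality condition for $\theta$ says that $m_j(Z)+\mu/\theta_j$ has the same value $t$ for all $j$. Writing $s_j=t-m_j(Z)$, we obtain
$$s_j=\frac\mu{\theta_j},\qquad m_\theta(Z)=t-p\mu,\qquad V_\mu(A)=t-p\mu+\mu\sum_j\log\frac{p\mu}{s_j}.\tag{8}$$
We call $(\theta,Z,t)$ the *center* of the model. Finding it requires no query.

For any $W$ and any $t'>\max_jg_j(W)$, put
$$\bar V_\mu(W,t')=t'-p\mu+\mu\sum_j\log\frac{p\mu}{t'-g_j(W)}.$$
Apply $\log x\le x-1$ to $x=\theta_j(t'-g_j(W))/\mu$, sum over $j$, and use $m_j\le g_j$. This gives
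$$V_\mu(A)\le\bar V_\mu(W,t')\quad\text{for every choice of anchors }A.\tag{9}$$

Finally, define the *score* of kernel $j$ at the center as
$$\sigma_j=\frac{\|Z-A_j\|_{B_j}^2}{s_j+\kappa\mu}.$$
The following two lemmas show that a large score yields progress, while small scores yield a certificate.

**Lemma 3.3.** *Replacing $A_j$ by $A_j+(Z-A_j)/(1+\kappa\theta_j)$ increases $V_\mu$ by at least $\mu\sigma_j/2$.*

*Proof.* Put $\Delta=Z-A_j$ and $\alpha=1/(1+\kappa\theta_j)$. The replacement adds
$$\alpha\langle W-Z,B_j\Delta\rangle+(2\alpha-\alpha^2)e_j(Z)$$
to $m_j(W)$. Before the replacement, $m_\theta(W)\ge m_\theta(Z)+\frac\rho2\|W-Z\|^2$. Also $\|B_j\Delta\|^2\le2\kappa\rho\,e_j(Z)$ by (6). With $\theta$ held fixed, the minimum of $m_\theta$ therefore rises by at least
$$\theta_je_j(Z)\big(2\alpha-\alpha^2-\alpha^2\kappa\theta_j\big)=\frac{\theta_je_j(Z)}{1+\kappa\theta_j}=\frac{\mu\sigma_j}2.$$
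Maximizing over $\theta$ again can only increase the value. □

**Lemma 3.4.** *If $\sigma_j\le1$ for all $j$, then*
$$\max_jg_j(Z)\le\min_Wg_\theta(W)+2p\mu,\qquad\bar V_{\mu/2}(Z,t+p\mu)-V_{\mu/2}(A)\le3p\cdot\frac\mu2.$$

*Proof.* Since $\kappa\le2p$, we have $g_j(Z)\le t+p\mu-s_j/2$. Moreover $\min g_\theta\ge\min m_\theta=t-p\mu$, which proves the first claim.

Let $b=\frac\mu2\sum_j\log(p\theta_j)$. The same bound on $g_j(Z)$ gives $\bar V_{\mu/2}(Z,t+p\mu)\le t+p\mu/2+b$. Using $\theta$ in (7) gives $V_{\mu/2}(A)\ge t-p\mu+b$. Subtracting proves the second claim. □

We also need a starting value of $\mu$ that shrinks as $Y$ approaches $Z^*$. This is what prevents an additional factor $\ell$ in Theorem 2.1.

**Lemma 3.5.** *Suppose that $\|Y-Z^*\|\le D$, $\mu\ge16\kappa^2\rho D^2$, and $A_j=Y$ for all $j$. Then some $(W,t')$ satisfies*
$$\bar V_\mu(W,t')-V_\mu(A)\le p\mu\,(3+\log(4\kappa)).$$

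*Proof.* Let $(\theta,Z,t)$ be the center. Put $t^*=f^*+\rho D^2$ and $x=t^*-t+p\mu$. Since $m_j(Z^*)\le t^*$ for all $j$, strong convexity and (8) give $\rho\|Z-Z^*\|^2\le2x$.

Let $\alpha=1/(4\kappa)$ and $W=Z^*+\alpha(Z-Z^*)$. Then
$$e_j(W)\le\kappa\rho\big(D^2+\alpha^2\|Z-Z^*\|^2\big)\le\kappa\rho D^2+\alpha x/2.$$
Set $t'=(1-\alpha)t^*+\alpha t+\kappa\rho D^2+\alpha x/2$. By convexity of $m_j$,
$$g_j(W)\le t'-\alpha s_j.\tag{10}$$
In particular $t'\ge f^*$, which rearranges to $\alpha x/2\le\alpha p\mu+(\kappa+1)\rho D^2$. Hence $x\le2p\mu+\mu\le3p\mu$, and
$$t'-t=(1-\alpha)(x-p\mu)+\kappa\rho D^2+\alpha x/2\le3p\mu.$$
By (8) and (10), $\bar V_\mu(W,t')-V_\mu(A)\le t'-t+p\mu\log(1/\alpha)$. □

## 4 Solving the SILP Using the Accelerated Proximal Method

The algorithm is given in Table 1. We first analyze it with exact scores. We then show that the random thresholds allow most score evaluations to be skipped.

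**Table 1: The lazy proximal method.** Here $q=\lceil\log_2(2p)\rceil$, $N=\lceil13\sqrt\rho\rceil$, $b_0=0$, and $b_i=\frac12\big(1+\sqrt{1+4b_{i-1}^2}\big)$.

Procedure $\mathrm{Prox}(Y,D,\eta)$:

- Set $A_j=Y$ for all $j$, and $\mu=16\kappa^2\rho D^2$.
- Repeat the following *stage*:
  - Repeat the following *sweep* until a whole sweep makes no move. For $j=1,\dots,p$:
    - Let $(\theta,Z,t)$ be the current center, and draw $u$ uniformly from $[0,1]$.
    - If $\sigma_j\ge\max\{1/2,u^{1/q}\}$, *move* $A_j$ as in Lemma 3.3.
  - If $2p\mu\le\eta$, return $(\theta,Z)$. Otherwise halve $\mu$.

Main procedure:

- Set $Z=0$ and $\Gamma=\|H\|^2$.
- Repeat the following *round* $\lceil\log_2(2/(\lambda\epsilon))\rceil$ times:
  - Set $X_0=Q_0=Z$. For $i=1,\dots,N$:
    - $Y_i=(1-1/b_i)X_{i-1}+Q_{i-1}/b_i$.
    - $(\theta^i,X_i)=\mathrm{Prox}\big(Y_i,\sqrt{20\rho\Gamma},\,\Gamma/(40\rho N^3)\big)$.
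    - $Q_i=Q_{i-1}+b_i(X_i-Y_i)$.
  - Set $Z=X_N$ and $\theta=b_N^{-2}\sum_ib_i\theta^i$, and halve $\Gamma$.
- Return $(\theta,Z)$.

**Lemma 4.1.** *If $\|Y-Z^*\|\le D$, then $\mathrm{Prox}(Y,D,\eta)$ makes $O(p\log(2p+\rho D^2/\eta))$ moves and sweeps. Its output $(\theta,X)$ satisfies, for all $W$,*
$$f(X)+\rho\|W-X\|^2\le S_\theta(W)+\rho\|W-Y\|^2+5\rho\eta.\tag{11}$$

*Proof.* Each move increases $V_\mu$ by at least $\mu/4$. By (9) and Lemma 3.5, the first stage makes at most $4p(3+\log(4\kappa))$ moves. A stage ends with all scores at most $1$. By (9) and Lemma 3.4, every later stage therefore makes at most $12p$ moves. There are $O(\log(2p+\rho D^2/\eta))$ stages, and each has exactly one sweep without a move. This proves the counts.

Let $\hat X$ minimize $g_\theta$, so that $g_\theta(W)\ge g_\theta(\hat X)+(\rho+\frac14)\|W-\hat X\|^2$. Lemma 3.4 gives $\max_jg_j(X)\le g_\theta(\hat X)+\eta$. Consequently $f(X)\le g_\theta(\hat X)+\eta$ and $(\rho+\frac14)\|X-\hat X\|^2\le\eta$. By Young's inequality,
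$$\rho\|W-X\|^2\le(\rho+\tfrac14)\|W-\hat X\|^2+\rho(1+4\rho)\|X-\hat X\|^2\le g_\theta(W)-g_\theta(\hat X)+4\rho\eta.$$
Adding the bound on $f(X)$ gives (11), since $\rho\ge1$. □

**Lemma 4.2.** *If a round starts with $f(X_0)-f^*\le\Gamma$, then all its calls to $\mathrm{Prox}$ satisfy the hypothesis of Lemma 4.1, and it ends with $f(Z)-F(\theta)\le\Gamma/2$.*

*Proof.* We have $b_i^2-b_i=b_{i-1}^2$, $\sum_{l\le i}b_l=b_i^2$, and $\max\{1,i/2\}\le b_i\le i$ for $i\ge1$.

Suppose the first $i$ calls satisfy the hypothesis. Fix $W$, apply (11) for call $l$ at the point $(1-1/b_l)X_{l-1}+W/b_l$, and multiply by $b_l^2$. Convexity and $S_{\theta^l}\le f$ give
$$b_l^2f(X_l)+\rho\|W-Q_l\|^2\le b_{l-1}^2f(X_{l-1})+\rho\|W-Q_{l-1}\|^2+b_lS_{\theta^l}(W)+\frac\Gamma{8N}.$$
Summing over $l\le i$ yields
$$b_i^2f(X_i)+\rho\|W-Q_i\|^2\le\sum_{l\le i}b_lS_{\theta^l}(W)+\rho\|W-X_0\|^2+\frac\Gamma8.\tag{12}$$

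Take $W=Z^*$. By (3), $\|X_0-Z^*\|^2\le4\Gamma$, so $\|Q_i-Z^*\|^2\le5\Gamma$ and $f(X_i)-f^*\le5\rho\Gamma$. By (3) again, both $X_i$ and $Q_i$ lie within $\sqrt{20\rho\Gamma}$ of $Z^*$, and so does $Y_{i+1}$. Since $Y_1=X_0$, the first claim follows by induction.

Now take $i=N$ and $W=Z(\theta)$ in (12), and let $G=f(X_N)-F(\theta)$. By (3), $\|W-X_0\|^2\le8G+8\Gamma$. Hence
$$G\le\frac{32\rho}{N^2}(G+\Gamma)+\frac\Gamma8\le\frac{G+\Gamma}5+\frac\Gamma8,$$
which gives $G\le\Gamma/2$. □

*Proof of Theorem 2.1.* Call the execution of Table 1 with exact scores the *ideal run*. By (2) and Lemma 4.2, it returns an $\epsilon$-solution. By Lemma 4.1, its total numbers of moves and of sweeps are bounded by a deterministic quantity
$$M=O(p\sqrt\rho\,\ell\log^2\Lambda).$$
It therefore performs at most $pM$ threshold tests.

*Implementing the tests.* We construct the functions of Lemma 3.2 once, with $\zeta=1/q$ and $\delta=1/(20pM)$. At each test we first compare $\mathcal E_j(Z-A_j)/(s_j+\kappa\mu)$ with the threshold. If it is smaller, we make no move and no query. Otherwise we compute $B_jZ$ with $O(k)$ queries and perform the exact test. After a move, the new $B_jA_j$ is a linear combination of known matrices.

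Given the matrices $\hat K_j$, the ideal run is independent of the functions $\mathcal E_j$. Hence, with probability at least $19/20$, the estimates are valid at all tests of the ideal run. On this event the implemented run coincides with the ideal run, by induction over the tests. It then makes queries only at those tests where $(1+1/q)\sigma_j$ reaches the threshold.

*Counting these tests.* In the ideal run, conditionally on the past, a test is of this kind with probability at most $\min\{1,e\sigma_j^q\}$.

- If $\sigma_j\ge1/2$, this is at most $e$ times the probability $\min\{1,\sigma_j^q\}$ of a move.
- If $\sigma_j<1/2$, it is at most $e/(2p)$.

The expected number of such tests is thus at most $eM+eM/2\le5M$. By Markov's inequality, there are at most $100M$ of them with probability at least $19/20$. We abort if this budget is exceeded. Including Lemma 3.1, the total failure probability is at most $3/20$.

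*Choosing the parameters.* Each call to $\mathrm{Prox}$ also uses $O(pk)$ queries to compute the matrices $B_jY$. Let $a=k^2\ell^2/\lambda\ge1$. Since $\sqrt\rho\le1+10/(\nu\sqrt{\lambda r})$, the total number of feature queries is
$$\tilde O\Big(pk\ell+pr+\frac p\nu\sqrt{a/r}\Big).$$
Taking $r=2+\lfloor(a/\nu^2)^{1/3}\rfloor$ gives $\tilde O(pk\ell+p(a/\nu^2)^{1/3})$, and $\nu=\sqrt p$ yields (4). With kernel queries, Lemma 3.2 adds $\tilde O(p\nu)$, and $\nu=\min\{\sqrt p,a^{1/5}\}$ yields (5). □

## 5 The Lower Bound

In this section, we prove Theorem 2.2. We first show that a linear system built from a random unitary matrix is hard, in a dimension only a constant times the number of queries. The small dimension is what allows us to meet the trace constraint. Here $^*$ applied to a complex matrix or vector denotes the conjugate transpose.

**Lemma 5.1.** *Let $U$ be a Haar-distributed $m\times m$ unitary matrix, let $E\in\mathbb C^{m\times k}$ be fixed with orthonormal columns, and let $0<\beta<1$ and $m\ge8k$. Suppose an algorithm makes at most $m/8-k$ products with $U$ or $U^*$ and outputs $\hat X$. If $\|\hat X-(I-\beta U)^{-1}E\|\le\delta$ with probability at least $1/2$, then*
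$$\log\frac1{2\delta}\le\frac mk\log\frac1\beta+2\log\frac1{1-\beta}+1.$$

*Proof.* Fix the random bits of the algorithm so that the success probability remains at least $1/2$. Append $k$ queries that apply $U$ to the columns of $\hat X$.

At any time, $U$ is known on a subspace $\mathcal V$, with image $\mathcal U=U\mathcal V$. Let $P_{\mathcal V}$ be the orthogonal projector onto $\mathcal V$, and put $T=UP_{\mathcal V}$. Given the past, $U-T$ is a Haar-distributed isometry from $\mathcal V^\perp$ onto $\mathcal U^\perp$.

By orthogonalizing and padding the queries, we may assume that there are exactly $\lfloor m/8\rfloor$ of them and that each reveals a pair of unit vectors $v\in\mathcal V^\perp$ and $u=Uv\in\mathcal U^\perp$. One vector of the pair is determined by the past, and the other is uniform on its unit sphere.

Define
$$R=(I-\beta T)^{-1},\qquad\Xi=P_{\mathcal V^\perp}R,\qquad D=\Xi E.$$
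The map $\Xi$ is the oblique projection onto $\mathcal V^\perp$ along $(I-\beta U)\mathcal V$, and $\|\Xi\|_{\rm op}\le1/(1-\beta)$. We track $\det(D^*D)$, which initially equals $1$.

*Step 1: $\Xi$ is nearly isometric on $\mathcal U^\perp$.* For $y\in\mathcal U^\perp$, the sum $Ry=y+\beta TRy$ is orthogonal. Therefore
$$\|y\|^2-\|\Xi y\|^2=(1-\beta^2)\|P_{\mathcal V}Ry\|^2\ge0.$$
Let $d$ be the sum of this quantity over an orthonormal basis of $\mathcal U^\perp$. Since $P_{\mathcal U^\perp}\preceq I-\beta^2TT^*$ and $\beta RT=R-I$,
$$d\le(1-\beta^2)\operatorname{tr}\big(R(I-\beta^2TT^*)R^*\big)=(1-\beta^2)\operatorname{tr}(R+R^*-I).$$
The conditional law of $U-T$ is invariant under multiplication by a unit complex number. The mean value property of analytic functions then gives $R=\mathbb E[(I-\beta U)^{-1}\mid\text{past}]$. Before any query $R=I$, so $\mathbb ER=I$ at all times. Hence
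$$\mathbb Ed\le(1-\beta^2)m\le2m\log(1/\beta).\tag{13}$$

*Step 2: the effect of one query.* Suppose $D$ has rank $k$, with range $\mathcal D\subseteq\mathcal V^\perp$. Put $w=\beta\Xi u$, so that $\|w\|\le\beta$, and put $h=v-w=\Xi(I-\beta U)v$. After the query, $D$ becomes
$$D'=D-\frac{h\,v^*D}{v^*h}.$$
Let a subscript $\perp$ denote the component orthogonal to $\mathcal D$, and set
$$x=\|v_\perp\|^2,\qquad y=\|w_\perp\|^2,\qquad a=v_\perp^*w_\perp.$$

Assume first that $h_\perp\ne0$, and let $\mathcal G=\mathcal D+\mathbb Ch$. The matrices $[D,h]$ and $[D',h]$ have the same Gram determinant. The range of $D'$ is $\mathcal G\cap v^\perp$, whose distance from $h$ is $|v^*h|/\|P_{\mathcal G}v\|$. Thus
$$\frac{\det(D'^*D')}{\det(D^*D)}=\frac{\|h_\perp\|^2\|P_{\mathcal G}v\|^2}{|v^*h|^2}=\frac J{|1-v^*w|^2},\tag{14}$$
where
$$J=(1-x)\|h_\perp\|^2+|x-a|^2=x+y-xy-2\operatorname{Re}a+|a|^2.$$
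By continuity, the first and last expressions in (14) also agree when $h_\perp=0$.

Direct expansion and the Cauchy–Schwarz inequality give
$$xJ-|x-a|^2=(1-x)(xy-|a|^2)\ge0,$$
and the same holds with $x$ and $y$ exchanged.

Now multiply the random vector of the pair by a uniform unit complex number. This preserves its law and the values $x,y$, and it rotates $a$ and $v^*w$. By Jensen's formula, the average of $\log|1-v^*w|$ over this rotation is zero. The averages of $\log|x-a|$ and $\log|y-a|$ are at least $\log x$ and $\log y$, respectively. So the conditional expectation of the logarithm of (14) is at least that of $\log x$, and also at least that of $\log y$.

*Step 3: the expected loss.* If $u$ is the random vector, write $y=\beta^2u^*Gu$, where $G$ represents the form $\|(\Xi u)_\perp\|^2$ on $\mathcal U^\perp$. If $v$ is the random vector, write $x=v^*Gv$ with $G$ acting on $\mathcal V^\perp$.

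In both cases, Step 1 gives $0\preceq G\preceq I$ and $\operatorname{tr}(I-G)\le d+k$. Moreover, $G$ is the identity on $(\mathcal U+\mathcal V+\mathcal D)^\perp$, whose dimension is at least $m-m/4-k\ge m/2+1$.

Write the random vector as $g/\|g\|$, with $g$ standard complex Gaussian, and let $g_0$ be the component of $g$ in that subspace. Then
$$\mathbb E\log\frac{\|g\|^2}{g^*Gg}\le\mathbb E\frac{g^*(I-G)g}{\|g_0\|^2}\le\frac{2(d+k)}m.$$
The last step uses the independence of numerator and denominator, and $\mathbb E\|g_0\|^{-2}\le2/m$.

It follows that $D$ keeps rank $k$ almost surely. By (13), each query decreases $\mathbb E\log\det(D^*D)$ by at most $6\log(1/\beta)+2k/m$.

*Step 4: conclusion.* At the end, let $\Psi=-2\log\big((1-\beta)\|D\|_{\rm op}\big)\ge0$. Since $\det(D^*D)\le\|D\|_{\rm op}^{2k}$,
$$\mathbb E\Psi\le2\log\frac1{1-\beta}+\frac m{8k}\Big(6\log\frac1\beta+\frac{2k}m\Big).$$
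The columns of $\hat X$ now lie in $\mathcal V$, so $D=\Xi\big(E-(I-\beta U)\hat X\big)$. On success, this gives $(1-\beta)\|D\|_{\rm op}\le2\delta$. Hence $\mathbb E\Psi\ge\log(1/(2\delta))$, and the lemma follows. □

We now embed $p$ independent copies of this system in the SILP. One additional data point per kernel makes the uniform weights almost optimal.

*Proof of Theorem 2.2.* It suffices to consider feature queries. Put
$$\tau=\frac1{\lambda p},\qquad m=\left\lfloor\frac1{32}\max\Big\{\frac{k\ell}{\log(2+k\ell/\tau)},\ (k^2\ell^2\tau)^{1/3}\Big\}\right\rfloor.$$
We show that $pm/200$ queries do not suffice, which proves the theorem. Since $\ell\ge C\log\Lambda$, we have $m\ge32k$ when $C$ is large.

Define $\beta\in(0,1)$ by $\beta/(1-\beta)^2=\tau/(16m)$. Then $(1-\beta)^{-2}\le1+\tau\le\Lambda$. Also $\beta+1/\beta=2+16m/\tau$, so
$$\log(1/\beta)\le\min\big\{\log(2+16m/\tau),\ 4\sqrt{m/\tau}\big\}.$$
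If the first term attains the maximum in the definition of $m$, then $16m\le k\ell$ and we use the first bound. Otherwise we use the second. In both cases,
$$m\log(1/\beta)\le k\ell/32.\tag{15}$$

*The instance.* Let $U_1,\dots,U_p$ be independent Haar unitary matrices. The data space consists of $p$ blocks, each equal to $\mathbb R\oplus\mathbb C^m\oplus\mathbb C^m$ regarded as a real space. The map $\Phi_j$ vanishes outside block $j$, and on that block it equals
$$\frac1{\sqrt2}\ \oplus\ \frac{I-U_j}{4\sqrt m}\ \oplus\ \frac{I+U_j}{4\sqrt m}.$$
The real trace of $K_j$ is $\frac12+\frac{2\cdot4m}{16m}=1$. A feature query is answered by two products with $U_j$ or $U_j^*$.

Let $\xi=\epsilon^{1/4}$, and let $E$ consist of the first $k$ columns of $I_m$. In each block, the three parts of $H$ are the row $(1,0,\dots,0)$, the matrix $\xi E$, and zero. Below, the exponents $O(1)$ are absolute constants independent of $C$.

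*Uniform weights are almost optimal.* Let $\bar\theta$ be uniform and $\bar Z=Z(\bar\theta)=2(I+\tau\sum_jK_j)^{-1}H$. In block $j$, the three parts of $\bar Z$ are $(z_0,0,\dots,0)$ with $z_0=2/(1+\tau/2)$, a matrix $\bar Z_j$ with $\|\bar Z_j\|^2\le4k\xi^2$, and zero. Therefore
$$\|\bar Z\|_{K_j}^2=z_0^2/2+y_j,\qquad0\le y_j\le2k\xi^2.$$

For large $C$ we have $2y_j\le z_0^2$. Replace $z_0$ in block $j$ by $\sqrt{z_0^2-2y_j}$, which changes it by at most $2y_j/z_0$. At the resulting point all the $S_j$ are equal, so $f$ equals $S_{\bar\theta}$ there. Hence
$$f^*-F(\bar\theta)\le\frac{1+\tau/2}4\sum_j\Big(\frac{2y_j}{z_0}\Big)^2\le\Lambda^{O(1)}\epsilon.$$
By (2), any successful output $Z$ satisfies
$$\|Z-\bar Z\|^2\le4\big(f(Z)-F(\bar\theta)\big)\le\Lambda^{O(1)}\epsilon.\tag{16}$$

*Reduction to Lemma 5.1.* The choice of $\beta$ gives
$$I+\frac\tau{16m}(I-U_j)^*(I-U_j)=\frac{(I-\beta U_j)(I-\beta U_j^*)}{(1-\beta)^2},$$
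and so
$$(I-\beta U_j)^{-1}E=\frac{(I-\beta U_j^*)\bar Z_j}{2\xi(1-\beta)^2}.$$
By (16), $k$ further products turn a successful output into an approximation of $(I-\beta U_j)^{-1}E$ with error at most $\delta=\Lambda^{O(1)}\epsilon^{1/4}$.

Suppose the algorithm makes at most $pm/200$ queries. Then some block $j$ receives at most $m/200$ queries in expectation. It receives more than $m/32$ with probability at most $0.16$. Simulate the other blocks internally, and stop with output zero if block $j$ would exceed $m/32$ queries.

The resulting procedure uses at most $m/16+k\le m/8-k$ products with $U_j$ or $U_j^*$. It achieves error $\delta$ with probability at least $2/3-0.16>1/2$. Lemma 5.1 and (15) now give
$$\tfrac14\log(1/\epsilon)\le\ell/32+O(\log\Lambda).$$
For large $C$, this contradicts $\epsilon\le\Lambda^{-C}$. □

## 6 Conclusions and Future Work

We have determined, up to logarithmic factors, the number of feature queries needed to solve the multi-label MKL problem to high accuracy. The same count is optimal for kernel queries when $p\le\max\{(k\ell)^2,(k^2\ell^2/\lambda)^{2/5}\}$. The algorithm returns the kernel weights together with one constraint of the SILP that certifies their quality.

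Three questions remain open. For larger $p$, we do not know whether the last term of (5) is necessary when it dominates. The lower bound assumes polynomially small $\epsilon$, and fewer queries may suffice at coarse accuracy. Finally, our bounds count queries only. A running-time bound of the same strength would require an efficient way to update the center of (7) after each move.
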